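# A DIRECT PROOF OF THE SUBDIFFERENTIAL FORMULA FOR A CLASS OF MATRIX SUPPORT FUNCTIONALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the formulas of Burke and Hoheisel for the support functional of the graph of $Y\mapsto-\frac12YY^T$ over a nonempty affine set $\{Y\mid AY=B\}$. The closed form, the subdifferential at every point of the domain, and the smoothness on the interior of the domain all follow from one completion of the square. The argument needs no convex hull, normal cone, separation theorem or approximation, and no rank condition on $A$. The original claim that the domain is closed is known to be false and is the only assertion not recovered.

*2020 Mathematics Subject Classification.* 49J52, 52A41, 90C20.

*Key words and phrases.* Support function, subdifferential, quadratic programming, matrix-fractional function.

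## 1 Introduction

A quadratic program with linear equality constraints can be solved by completing the square. In this note we show that the same computation, carried out at points that need not be feasible, also yields every subgradient of the optimal value with respect to the linear and quadratic coefficients.

Throughout, $A\in\mathbb R^{p\times n}$ and $B\in\mathbb R^{p\times m}$ satisfy $\operatorname{rge}B\subset\operatorname{rge}A$, and $\mathbb E:=\mathbb R^{n\times m}\times\mathbb S^n$. We study the support functional $\sigma:=\sigma_{\mathcal D(A,B)}$ of the set

$$\mathcal D(A,B):=\left\{\left(Y,-\tfrac12YY^T\right)\in\mathbb E\;\middle|\;AY=B\right\},$$

that is,

$$\sigma(X,V)=\sup_{AY=B}q(Y),\qquad q(Y):=\langle X,Y\rangle-\tfrac12\langle V,YY^T\rangle. \tag{1}$$

This function was introduced by Burke and Hoheisel [1]. Their main results are a closed form for $\sigma$ with a description of its domain [1, Th. 4.1], and a formula for $\partial\sigma$ with continuous differentiability on the interior of the domain [1, Th. 4.8]. They parametrize $\overline{\operatorname{conv}}\,\mathcal D(A,B)$ by a nonconvex set and then apply the calculus of limiting normal cones.

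The simplest earlier derivation of $\partial\sigma$ known to us is due to Burke, Gao and Hoheisel [2]. They compute the polar of the cone of matrices that are positive semidefinite on $\ker A$. They then identify $\overline{\operatorname{conv}}\,\mathcal D(A,B)$ by a convexity computation, Carathéodory's theorem and a limiting construction. Finally, they obtain its normal cone from an intersection rule and a chain rule, and invert the normal cone map. The closed form for $\sigma$ is quoted from [1]. Gissler and Hoheisel [4] later placed the unconstrained hull formula in a general theory of cone-convex maps.

Our proof omits all of these steps. We parametrize the domain of $\sigma$ by the solutions of the Lagrange system for (1). In these parameters, the difference between $\sigma$ and an arbitrary linear function is given by the identity (5) below. Three substitutions show when this difference is nonnegative. In that case it is a sum of nonnegative terms, whose vanishing describes $\partial\sigma$.

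The formulas themselves belong to [1, 2]. In particular, describing a subgradient $(Y,W)$ through the matrix $\frac12YY^T+W$ is the idea of [2], and the points $(VY,V)$ that we use for testing appear in [2, Prop. 3] and in the proof of [3, Lem. 3.1]. What is offered here is the proof, which uses no result from these papers.

Section 2 records two standard facts, and Section 3 contains the identity. Section 4 proves [1, Th. 4.1, Th. 4.8, Cor. 4.9], except for the closedness of $\operatorname{dom}\sigma$, which was disproved in [2] (see Remark 4.5). In Section 5 the convex hull of $\mathcal D(A,B)$ is obtained as a consequence.

*Notation:* The space of real symmetric $n\times n$ matrices is $\mathbb S^n$. Matrix spaces carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and its norm, and $\mathbb E$ carries the product structure. We write $x^j$ for the $j$th column of $X$, $e_j$ for the $j$th unit vector in $\mathbb R^m$, and $M^\dagger$ for the Moore–Penrose pseudoinverse of $M$. The symbol $V\succ_{\ker A}0$ means that $u^TVu>0$ for all nonzero $u\in\ker A$.

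## 2 Preliminaries

As usual, $y\in\partial\sigma(z)$ means that $z\in\operatorname{dom}\sigma$ and $\sigma(z')\ge\sigma(z)+\langle y,z'-z\rangle$ for all $z'\in\mathbb E$.

**Lemma 2.1.** *Let $z\in\operatorname{dom}\sigma$, $y\in\mathbb E$ and $g:=\sigma-\langle\cdot,y\rangle$. Then $y\in\partial\sigma(z)$ if and only if $g\ge0$ on $\mathbb E$ and $g(z)=0$.*

*Proof.* The subgradient inequality says that $z$ minimizes $g$. Since $g(0)=0$ and $g(2z)=2g(z)$, the minimum value can only be $0$. □

For $V\in\mathbb S^n$, put

$$M(V):=\begin{pmatrix}V&A^T\\A&0\end{pmatrix},\qquad \mathcal N(V):=\{u\in\ker A\mid Vu\in\operatorname{rge}A^T\}.$$

Thus the subspace $\mathcal N(V)$ consists of the upper blocks of the vectors in $\ker M(V)$. Following [2], we also put

$$\mathcal K_A:=\{V\in\mathbb S^n\mid u^TVu\ge0\ \ \forall u\in\ker A\}.$$

**Lemma 2.2.** *Let $V\in\mathcal K_A$, and let $H$ be a matrix with $AH=0$. Then $\langle V,HH^T\rangle\ge0$, with equality if and only if $\operatorname{rge}H\subset\mathcal N(V)$.*

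*Proof.* The inner product is the sum of the nonnegative numbers $h^TVh$ over the columns $h$ of $H$. If $h^TVh=0$, then $h$ minimizes $u\mapsto u^TVu$ on $\ker A$, so $Vh\in(\ker A)^\perp=\operatorname{rge}A^T$. Conversely, $Vh\in(\ker A)^\perp$ gives $h^TVh=0$. □

## 3 Completing the square

The Lagrange system for (1), in the unknowns $U\in\mathbb R^{n\times m}$ and $\Lambda\in\mathbb R^{p\times m}$, is

$$X=VU+A^T\Lambda,\qquad AU=B. \tag{2}$$

Its coefficient matrix is $M(V)$. Hence it is solvable if and only if $\operatorname{rge}\binom XB\subset\operatorname{rge}M(V)$, and then $M(V)^\dagger\binom XB$ is a solution.

**Lemma 3.1.** *Let $(U,\Lambda)$ solve (2), and put $c:=\frac12(\langle X,U\rangle+\langle B,\Lambda\rangle)$. Then, for every $(Y,W)\in\mathbb E$ and with $S:=-2W-YY^T$,*

$$c-\langle(X,V),(Y,W)\rangle=\langle\Lambda,B-AY\rangle+\tfrac12\left\langle V,(Y-U)(Y-U)^T+S\right\rangle. \tag{3}$$

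*Proof.* We have $(Y-U)(Y-U)^T+S=UU^T-UY^T-YU^T-2W$, so the right-hand side equals

$$\langle\Lambda,B\rangle+\tfrac12\langle V,UU^T\rangle-\langle VU+A^T\Lambda,Y\rangle-\langle V,W\rangle.$$

By (2), $VU+A^T\Lambda=X$ and $\langle V,UU^T\rangle=\langle X,U\rangle-\langle\Lambda,B\rangle$. □

## 4 The support functional and its subdifferential

Applying (3) to the points of $\mathcal D(A,B)$ gives the value of $\sigma$.

**Theorem 4.1.** *Let $\operatorname{rge}B\subset\operatorname{rge}A$ and $(X,V)\in\mathbb E$. Then*

$$\sigma(X,V)=\begin{cases}\frac12\operatorname{tr}\left(\binom XB^TM(V)^\dagger\binom XB\right)&\text{if }\operatorname{rge}\binom XB\subset\operatorname{rge}M(V),\ V\in\mathcal K_A,\\+\infty&\text{else.}\end{cases} \tag{4}$$

*In the first case, $\sigma(X,V)=q(U)=c$ for every solution $(U,\Lambda)$ of (2), with $c$ as in Lemma 3.1.*

*Proof.* Let $V\in\mathcal K_A$ and let $(U,\Lambda)$ solve (2). For $AY=B$ and $W=-\frac12YY^T$, (3) reads

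$$c-q(Y)=\tfrac12\langle V,(Y-U)(Y-U)^T\rangle.$$

This is nonnegative by Lemma 2.2 and vanishes at $Y=U$. Hence $\sigma(X,V)=q(U)=c$, and the solution $M(V)^\dagger\binom XB$ gives the trace formula.

For the other case, fix $Y$ with $AY=B$. If $u\in\ker A$, the line $Y+tue_j^T$ $(t\in\mathbb R)$ is feasible, and

$$q(Y+tue_j^T)=q(Y)+t\,u^T(x^j-Vy^j)-\tfrac{t^2}2u^TVu.$$

If $V\notin\mathcal K_A$, choose $u\in\ker A$ with $u^TVu<0$. If (2) has no solution, then, as $M(V)$ is symmetric, there are $j$ and $\binom uw\in\ker M(V)$ with $u^Tx^j+w^Tb^j\ne0$. Here $Au=0$ and $Vu=-A^Tw$, so

$$u^TVu=0\quad\text{and}\quad u^T(x^j-Vy^j)=u^Tx^j+w^Tb^j\neq0.$$

Either way, $q$ is unbounded above on the line. □

We now apply (3) to arbitrary points of $\mathbb E$. Below, $R$ denotes a real matrix with $n$ rows and any number of columns.

**Theorem 4.2.** *Let $\operatorname{rge}B\subset\operatorname{rge}A$ and $(X,V)\in\operatorname{dom}\sigma$, and let $(U,\Lambda)$ be any solution of (2). Then*

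$$\partial\sigma(X,V)=\left\{\left(Y,-\tfrac12(YY^T+RR^T)\right)\;\middle|\;\operatorname{rge}[\,Y-U,\ R\,]\subset\mathcal N(V)\right\},$$

*and it suffices to take $R\in\mathbb R^{n\times n}$. In particular, $(U,-\frac12UU^T)\in\partial\sigma(X,V)$, so $\operatorname{dom}\partial\sigma=\operatorname{dom}\sigma$.*

*Proof.* Fix $(Y,W)\in\mathbb E$, and put $S:=-2W-YY^T$ and $g:=\sigma-\langle\cdot,(Y,W)\rangle$. By Theorem 4.1, $\operatorname{dom}\sigma$ consists exactly of the points $(V'U'+A^T\Lambda',V')$ with $V'\in\mathcal K_A$, $AU'=B$ and $\Lambda'$ arbitrary. At such a point, (3) says that the value of $g$ is

$$\langle\Lambda',B-AY\rangle+\tfrac12\left\langle V',(Y-U')(Y-U')^T+S\right\rangle. \tag{5}$$

We claim that

$$g\ge0\quad\iff\quad AY=B\ \text{ and }\ S=RR^T\text{ for some }R\text{ with }AR=0. \tag{6}$$

Suppose that $g\ge0$, and make the following substitutions in (5).

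i) The choice $(U',\Lambda',V')=(U,AY-B,0)$ gives $-\|AY-B\|^2\ge0$. Hence $AY=B$, and $U'=Y$ is admissible.

ii) The choice $(Y,0,zz^T)$ gives $z^TSz\ge0$ for all $z\in\mathbb R^n$. Hence $S=RR^T$ with $R\in\mathbb R^{n\times n}$.

iii) The choice $(Y,0,-A^TA)$ is admissible because $A^TA$ vanishes on $\ker A$. It gives $-\|AR\|^2\ge0$, so $AR=0$.

Conversely, if the right-hand side of (6) holds, then (5) equals $\frac12\langle V',HH^T\rangle$, where $H:=[\,Y-U',\ R\,]$ satisfies $AH=0$. This is nonnegative by Lemma 2.2, which proves (6).

In this situation, Lemma 2.2 also shows that $g(X,V)=0$ if and only if $\operatorname{rge}[\,Y-U,\ R\,]\subset\mathcal N(V)$. That inclusion itself implies $AY=B$ and $AR=0$. The result now follows from Lemma 2.1. □

The formula in [1, Th. 4.8] describes the same set with $r:=\dim\mathbb E+1$ blocks.

**Corollary 4.3.** *Let $\operatorname{rge}B\subset\operatorname{rge}A$ and $(X,V)\in\operatorname{dom}\sigma$. Then $\partial\sigma(X,V)$ is the set of all pairs*

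$$\left(\sum_{i=1}^rd_iZ_i,\ -\frac12\sum_{i=1}^rZ_iZ_i^T\right) \tag{7}$$

*such that $d\in\mathbb R^r$, $d\ge0$, $\|d\|=1$ and, for each $i$, $AZ_i=d_iB$ and*

$$\binom{Z_i}{W_i}=d_iM(V)^\dagger\binom XB+N_i$$

*for some $W_i\in\mathbb R^{p\times m}$ and $N_i\in\mathbb R^{(n+p)\times m}$ with $\operatorname{rge}N_i\subset\ker M(V)$.*

*Proof.* Let $U$ be the upper block of $M(V)^\dagger\binom XB$. The conditions on $Z_i$ say precisely that $\operatorname{rge}(Z_i-d_iU)\subset\mathcal N(V)$.

Given such $d$ and $Z_i$, put $Y:=\sum_id_iZ_i$ and $R_i:=Z_i-d_iY$. Since $\|d\|=1$,

$$Y-U=\sum_id_i(Z_i-d_iU),\qquad R_i=(Z_i-d_iU)-d_i(Y-U),\qquad\sum_iZ_iZ_i^T=YY^T+\sum_iR_iR_i^T.$$

So (7) has the form given in Theorem 4.2, with $R=[R_1,\dots,R_r]$.

Conversely, given $Y$ and $R\in\mathbb R^{n\times n}$ as in Theorem 4.2, take $d=(1,0,\dots,0)$, $Z_1=Y$ and $[Z_2,\dots,Z_r]=[R,\ 0]$. This is possible because $m(r-1)\ge n$. □

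It remains to treat the interior of the domain. Let the columns of $P$ form a basis of $\ker A$. If $\ker A=\{0\}$, the term containing $P$ in (8) is read as zero.

**Theorem 4.4.** *Let $\operatorname{rge}B\subset\operatorname{rge}A$. Then*

$$\operatorname{int}(\operatorname{dom}\sigma)=\{(X,V)\in\mathbb E\mid V\succ_{\ker A}0\}.$$

*On this set $\sigma$ is infinitely differentiable, with $\nabla\sigma(X,V)=(U,-\frac12UU^T)$ for*

$$U=A^\dagger B+P(P^TVP)^{-1}P^T(X-VA^\dagger B). \tag{8}$$

*At all other points of $\operatorname{dom}\sigma$, the subdifferential is not a singleton.*

*Proof.* Let $O$ denote the set on the right-hand side. It is open, being defined by the positive definiteness of $P^TVP$. For $(X,V)\in O$, the matrix (8) satisfies $AU=B$ and $P^T(X-VU)=0$, so it solves (2) with a suitable $\Lambda$. By Theorem 4.1, $O\subset\operatorname{dom}\sigma$ and $\sigma(X,V)=q(U)$, which is a rational function of $(X,V)$ without poles in $O$. Hence $\sigma$ is smooth on $O$, and its gradient must equal the subgradient $(U,-\frac12UU^T)$ from Theorem 4.2.

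If $(X,V)\in\operatorname{dom}\sigma\setminus O$, there is a nonzero $u\in\ker A$ with $u^TVu=0$. Then $V-\varepsilon I\notin\mathcal K_A$ for all $\varepsilon>0$, so $(X,V)$ is not an interior point. Moreover, $u\in\mathcal N(V)$ by Lemma 2.2, so $R=0$ and $R=u$ give different subgradients in Theorem 4.2. □

**Remark 4.5.** It is also asserted in [1, Th. 4.1] that $\operatorname{dom}\sigma$ is closed, and a counterexample is given in [2, Sec. 1]. In fact, the assertion holds only when $\ker A=\{0\}$, in which case $\operatorname{dom}\sigma=\mathbb E$. Otherwise, choose $X$ with $\operatorname{rge}X\not\subset\operatorname{rge}A^T$. Then $(X,\varepsilon I)\in\operatorname{dom}\sigma$ for all $\varepsilon>0$ by Theorem 4.4, but (2) has no solution at $(X,0)$.

## 5 Applications

### 5.1 The convex hull of $\mathcal D(A,B)$

The description of the closed convex hull in [2, Th. 2] is the starting point for the subdifferential formula in that paper. Here it follows from (6), and no closure needs to be taken.

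**Corollary 5.1.** *Let $\operatorname{rge}B\subset\operatorname{rge}A$. Then $\operatorname{conv}\mathcal D(A,B)$ is closed and equals*

$$\Omega:=\left\{\left(Y,-\tfrac12(YY^T+RR^T)\right)\;\middle|\;AY=B,\ R\in\mathbb R^{n\times n},\ AR=0\right\}.$$

*Proof.* By (6) and its proof, $\Omega=\{y\in\mathbb E\mid\langle z,y\rangle\le\sigma(z)\ \forall z\in\mathbb E\}$. So $\Omega$ is closed and convex, and it contains $\mathcal D(A,B)$. Conversely, let $Y$ and $R$ be as in the definition of $\Omega$. The $2n$ matrices $Y'=Y\pm\sqrt n\,r^je_1^T$ $(j=1,\dots,n)$ satisfy $AY'=B$. Their average is $Y$, and the average of the products $Y'Y'^T$ is $YY^T+RR^T$. Hence $\Omega\subset\operatorname{conv}\mathcal D(A,B)$. □

These $2n$ points are the familiar symmetric sample with prescribed mean and covariance, used for instance in [5].

### 5.2 The matrix-fractional function

For $(A,B)=(0,0)$, the cone $\mathcal K_A$ is the positive semidefinite cone and $\mathcal N(V)=\ker V$. Theorem 4.1 gives $\sigma(X,V)=\frac12\operatorname{tr}(X^TV^\dagger X)$ when $V\succeq0$ and $\operatorname{rge}X\subset\operatorname{rge}V$, and $\sigma(X,V)=+\infty$ otherwise. At every point of the domain, Theorem 4.2 reads

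$$\partial\sigma(X,V)=\left\{\left(Y,-\tfrac12(YY^T+RR^T)\right)\;\middle|\;VY=X,\ VR=0\right\}.$$

## 6 Final Remarks

The value of $\sigma$ comes from reading (3) with $(X,V)$ fixed, and its subgradients come from reading (3) with $(Y,W)$ fixed. The form of the subdifferential in [2, Cor. 4] is contained in Theorem 4.2 as well. Indeed, $\operatorname{rge}(Y-U)\subset\mathcal N(V)$ says that $Y$ solves (2) with some multiplier, and $\operatorname{rge}R\subset\mathcal N(V)$ says that $AR=0$ and $\langle V,RR^T\rangle=0$.

The number $\dim\mathbb E+1$ in [1] originates in Carathéodory's theorem. The proof of Corollary 4.3 shows that it may be replaced by any integer $r\ge1+n/m$.
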